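# Between Independence and Regret: Linear Composition Optimization with Conditionally Unbiased Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient temporal difference methods solve a linear composition problem, which is commonly analyzed by reduction to online linear optimization. That reduction does not need independent samples, only conditionally unbiased ones. We ask how hard the problem is under this weaker assumption, for an arbitrary symmetric convex constraint set in $\mathbb R^d$. We show that the minimax error after $T$ samples is determined by the *classical* Rademacher complexity, up to a factor $\exp(O(\sqrt{\log(dT)}))$. This improves polynomially on regret-based bounds: in dimension $O(T^4)$, the error can be $T^{-1+o(1)}$ although every online algorithm has linear regret. Some dependence on $d$ is unavoidable: independent samples can give error $\tilde O(1/T)$ where conditionally unbiased samples give constant error with $T=\Omega(\log d/\log\log d)$. The main tool is an estimator of a common conditional mean that nearly attains the i.i.d. rate in every norm, even when the sample mean fails.

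## 1 INTRODUCTION

Gradient temporal difference (GTD) learning (Sutton et al., 2009) evaluates a policy by approximately solving

$$\min_{\theta\in\Theta}\ \ell(\theta),\qquad \ell(\theta)=\tfrac12\|b-A\theta\|^2_{M^{-1}},\tag{1}$$

from samples $(A_t,b_t,M_t)$ of $(A,b,M)$. Raj et al. (2022) treat (1) as a generic problem. They decompose the error into regret terms and obtain $O(1/(\beta T))$ rates in Euclidean geometry, where $M\succeq\beta I$.

What they call the i.i.d. setting is formally much broader. Each sample need only have the right conditional mean given the past, so the noise distribution may change adaptively at every step. This raises two questions.

1. **The role of regret.** Does a fast rate under conditional unbiasedness require a constraint set on which online learning is possible? One might expect so, because low regret is equivalent to a uniform law of large numbers for martingales.

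2. **The role of independence.** Does conditional unbiasedness always allow the same rate as independent sampling?

A Euclidean ball hides both questions, since its online and statistical complexities agree. We consider general constraint sets and answer both in the negative.

### 1.1 Contributions

Let $\mathcal R_T$ be the Rademacher complexity of the linear losses, $\mathrm{Reg}_T$ their minimax regret, and $\Lambda_T=\log_2(2dT)$.

- The common conditional mean of a bounded adapted sequence can be estimated, in any norm, with error $e^{O(\sqrt{\Lambda_T})}\mathcal R_T$ (Theorem 1).
- In every geometry, the minimax error for (1) is $\mathcal R_T^2/\beta$ up to a factor $e^{O(\sqrt{\Lambda_T})}$ (Theorems 2 and 3). Regret-based bounds can be larger by a factor $d^{1/4-o(1)}$ (Theorem 4).
- No dimension-free version holds (Theorem 5). On geometries with $\mathcal R_T=O(1/\sqrt T)$, the worst-case sample size for a small constant error lies between $\Omega(\log d/\log\log d)$ and $O(\log^3d)$. With independent samples it is constant.

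The results are statistical. The mean estimator comes from a minimax argument and is not computationally efficient.

| | Geometry | Bound on $\beta\,\mathbb E\ell$ |
|---|---|---|
| Raj et al. (2022) | Euclidean | $O(1/T)$ |
| Reduction to regret | any | at best $(\mathrm{Reg}_T/T)^2$ |
| Theorem 2 | any | $e^{O(\sqrt{\Lambda_T})}\mathcal R_T^2$ and $O(\Lambda_T^{3/2}\mathcal R_T)$ |
| Theorem 3 | any | $\Omega(\mathcal R_T^2)$ |
| Theorem 4 | one with $\mathrm{Reg}_T\ge T/2$ | $T^{-1+o(1)}$ |
| Theorem 5 | one with $\mathcal R_T^2=O(1/T)$ | $\Omega(1)$ |

Table 1: Guarantees under conditionally unbiased sampling.

### 1.2 Related Work

Earlier work falls into two groups.

- **Analyses of TD and GTD.** Liu et al. (2015) and Raj et al. (2022) build on the saddle-point analysis of Juditsky et al. (2011). Later work refines the dependence on conditioning and tuning (Li et al., 2023; Na and Lee, 2026; Kobeissi and Berthier, 2026), in Euclidean geometry.

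- **General geometries.** Up to a factor of two, $\mathrm{Reg}_T/T$ is the worst-case expected norm of an average of dyadic martingale differences, and mirror descent nearly attains it (Srebro et al., 2011, building on Pisier, 1975). To our knowledge, this quantity underlies the best general guarantees available for conditionally unbiased noise. Statistical lower bounds involve $\mathcal R_T$ instead (Sridharan, 2012), and the two quantities can differ (James, 1978; Littlestone, 1988). Smoothed adversaries restore classical complexities through an assumption on densities (Rakhlin et al., 2011; Haghtalab et al., 2021). We assume only that the conditional mean is constant.

Our proofs borrow several ideas. We pass to a Bayesian problem and track information as in Russo and Van Roy (2016) and Bubeck et al. (2015), with a compressed target as in Dong and Van Roy (2018). Averaging independent copies is Maurey's method (Pisier, 1981). The new step is to compress the target repeatedly, using the adversary's own noise distribution. The reduction in Section 3 combines Blackwell's (1956) argument with a dyadic estimate in the style of Peligrad and Utev (2005); Peng (2024) imposes constraints at several accuracies in a similar way.

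## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{rms}X=(\mathbb EX^2)^{1/2}$. The $\epsilon_i$ are independent uniform signs. The letters $c,C$ denote positive absolute constants that may change between uses. Mutual information is in nats, and $T\ge2$ throughout.

**Assumptions.** A *geometry* is a pair $(\Theta,\mathcal G)$ of compact, convex, origin-symmetric subsets of $\mathbb R^d$. It defines the seminorm $\|g\|_*=\max_{\theta\in\Theta}\langle g,\theta\rangle$. We normalize so that $\max_{g\in\mathcal G}\|g\|_*=1$.

**Assumption 2.1.** We have $M\succeq\beta I$ and $A\theta^*=b$ for some $\theta^*\in\Theta$. For every $t$, $\|b_t\|\le1$ and $A_t^\top y\in\mathcal G$ whenever $\|y\|\le1$.

**Assumption 2.2.** For every $t$, the conditional mean of $(A_t,b_t,M_t)$ given the earlier samples is $(A,b,M)$.

When $\Theta$ and $\mathcal G$ are Euclidean balls, the condition on $A_t$ is the usual operator-norm bound. In general, $\|A_t\theta-b_t\|\le2$ on $\Theta$, and

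$$\ell(\theta)\le\|A\theta-b\|^2/(2\beta).$$

Let $\mathcal M_T$ be the minimax value of $\mathbb E\ell(\hat\theta)$ under these assumptions, over possibly randomized estimators $\hat\theta\in\Theta$ that use $T$ samples. Let $\mathcal M_T^{\rm iid}\le\mathcal M_T$ be the same quantity for i.i.d. samples. Our upper bounds ignore $M_t$, and our lower bounds take $M_t=M=\beta I$.

We call $g_1,\dots,g_n\in\mathcal G$ an *unbiased sequence with mean $a$* if $\mathbb E[g_t\mid g_1,\dots,g_{t-1}]=a$ for all $t$.

### 2.1 Regret and Rademacher Complexity

Let $\mathrm{Reg}_T$ be the minimax expected regret of online linear optimization with decisions in $\Theta$ and loss vectors in $\mathcal G$. Define

$$\mathcal R_n=\max_{g_1,\dots,g_n\in\mathcal G}\operatorname{rms}\Big\|\frac1n\sum_{i=1}^n\epsilon_ig_i\Big\|_* .$$

Then $n^{-1/2}\le\mathcal R_n\le1$. By symmetrization, the average $\bar g$ of $n$ i.i.d. vectors in $\mathcal G$ satisfies

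$$\operatorname{rms}\|\bar g-\mathbb E\bar g\|_*\le2\mathcal R_n.\tag{2}$$

The Khintchine–Kahane inequality states that $\operatorname{rms}Z\le\sqrt2\,\mathbb EZ$ whenever $Z$ is a seminorm of $\sum_i\epsilon_ig_i$ (Latała and Oleszkiewicz, 1994). It implies

$$\sqrt n\,\mathcal R_n\le2\sqrt N\,\mathcal R_N\qquad(n\le N).\tag{3}$$

Indeed, repeat each of $n$ vectors $k=\lfloor N/n\rfloor\ge N/(2n)$ times and pad with zeros. Each vector receives an independent symmetric coefficient whose absolute value has mean at least $\sqrt{k/2}$. Jensen's inequality, conditionally on the signs of these coefficients, gives $N\mathcal R_N\ge\sqrt{k/2}\,n\mathcal R_n$.

## 3 FROM LINEAR COMPOSITION TO MEAN ESTIMATION

We first replace the online learner of the saddle-point analysis by an arbitrary mean estimator. Let $T=2^L$. For $t\le T$, let $\mathcal D_t$ be the partition of $\{1,\dots,t-1\}$ into maximal dyadic intervals. It has at most $L$ members.

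**Algorithm 1** (multiscale residual fitting). For $t=1,\dots,T$:

1. For each $I\in\mathcal D_t$, set $Y_I=\sum_{s\in I}(A_s\theta_s-b_s)$ and $y_I=Y_I/\|Y_I\|$, with $0/0=0$.
2. Use the samples with $\max I<s<t$ as follows. Apply the mean estimator to the vectors $A_s^\top y_I$ to get $\hat a$, and average the numbers $\langle y_I,b_s\rangle$ to get $\hat c$. Set $f_{I,t}(\theta)=\langle\hat a,\theta\rangle-\hat c$, or $f_{I,t}=0$ if there are no such samples.
3. With $w_{I,t}=t-\max I$, choose
$$\theta_t\in\arg\min_{\theta\in\Theta}\sum_{I\in\mathcal D_t}w_{I,t}f_{I,t}(\theta)^2.$$

Return $\bar\theta=\frac1T\sum_t\theta_t$.

**Lemma 3.1** (Reduction). Let $\Gamma\ge1$. Suppose the mean estimator satisfies $\operatorname{rms}\|\hat a-a\|_*\le\Gamma/\sqrt n$ on every unbiased sequence of every length $n\le T$. Under Assumptions 2.1 and 2.2,

$$\mathbb E\ell(\bar\theta)\le\frac{50L^3\Gamma^2}{\beta T}.$$

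For i.i.d. samples, the hypothesis is needed only for i.i.d. sequences.

*Proof.* Put $r_t=A\theta_t-b$ and

$$e_{I,t}=\max_{\theta\in\Theta}\big|f_{I,t}(\theta)-\langle y_I,A\theta-b\rangle\big|.$$

Given everything up to time $\max I$, the vectors $A_s^\top y_I$ form an unbiased sequence with mean $A^\top y_I$. With $k=w_{I,t}-1\ge1$ samples, we therefore have $\operatorname{rms}e_{I,t}\le(\Gamma+1)/\sqrt k$. If $k=0$, then $e_{I,t}\le2$. In both cases, $w_{I,t}\,\mathbb Ee_{I,t}^2\le8\Gamma^2$.

Since $|f_{I,t}(\theta^*)|\le e_{I,t}$, the optimality of $\theta_t$ and the triangle inequality give

$$\sum_{I\in\mathcal D_t}w_{I,t}\langle y_I,r_t\rangle^2\le4\sum_{I\in\mathcal D_t}w_{I,t}e_{I,t}^2.$$

Hence $\operatorname{rms}\langle y_I,r_t\rangle\le\kappa/\sqrt{w_{I,t}}$ for every $I\in\mathcal D_t$, where $\kappa=\sqrt{32L}\,\Gamma$.

Let $I$ and $I'$ be the left and right halves of a dyadic interval of length $2n$. Then $I\in\mathcal D_t$ for all $t\in I'$. Both $Y_I$ and $\theta_t$ are determined before sample $t$, so

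$$\mathbb E\langle Y_I,Y_{I'}\rangle=\sum_{t\in I'}\mathbb E\big[\|Y_I\|\langle y_I,r_t\rangle\big]\le2\kappa\sqrt n\,\operatorname{rms}\|Y_I\|.$$

Let $v_j$ be the maximum of $2^{-j/2}\operatorname{rms}\|Y_I\|$ over dyadic intervals of length $2^j$. Expanding $\|Y_I+Y_{I'}\|^2$ gives $v_{j+1}^2\le v_j^2+2\kappa v_j$. As $v_0\le2$, we obtain $v_L\le2+L\kappa$.

Finally, $Y_{\{1,\dots,T\}}-\sum_tr_t$ is a sum of martingale differences, and its norm has rms at most $2\sqrt T$. Thus

$$\operatorname{rms}\|A\bar\theta-b\|\le(4+L\kappa)/\sqrt T\le10L^{3/2}\Gamma/\sqrt T.\qquad\square$$

**Remark.** By (2) and (3), using the sample mean in Algorithm 1 gives

$$\mathcal M_T^{\rm iid}\le C\log^3(T)\,\mathcal R_T^2/\beta.\tag{4}$$

This serves as our i.i.d. benchmark. Under Assumption 2.2 the sample mean can fail (Theorem 4), so we need a different estimator.

## 4 ESTIMATING A COMMON CONDITIONAL MEAN

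**Theorem 1.** For every geometry and every $n\ge1$, there are estimators $\hat a$ and $\hat\theta\in\Theta$ such that, on every unbiased sequence of length $n$ with mean $a$,

$$\text{(a)}\quad\operatorname{rms}\|\hat a-a\|_*\le e^{C\sqrt{\Lambda_n}}\,\mathcal R_n,
\qquad\text{(b)}\quad\|a\|_*-\mathbb E\langle a,\hat\theta\rangle\le C\Lambda_n^{3/2}\,\mathcal R_n .$$

The proof imagines that the learner receives a hint about $a$. If the hint carries $h$ nats, then one of the next $m$ observations reveals at most $h/m$ nats about it. Averaging $k\ll m$ independent copies of that observation, drawn given the hint, produces a much cheaper hint. Because the copies are independent, their average is controlled by $\mathcal R_k$. We repeat until the learner can do without the hint.

**Reduction to a finite Bayesian problem.** Choose a finite $F\subset\mathcal G$ with $\frac12\mathcal G\subset\operatorname{conv}F$. Using fresh randomness, round each $g_t/2$ to a point of $F$ without changing its mean. This gives an unbiased sequence with mean $a/2$. At the cost of a factor of two, we may therefore assume $g_t\in F$.

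The rules $F^n\to\mathcal G$ and $F^n\to\Theta$ form compact convex sets. The mean squared error in (a) and the expected loss in (b) are convex and continuous in the rule. By the minimax theorem (Sion, 1958), each minimax risk equals the supremum of the Bayes risks over finitely supported priors. By convexity, randomized rules may be used to bound these Bayes risks.

Fix such a prior. Now $(a,g_1,\dots,g_n)$ has a known law with finite support. With $H_t=(g_1,\dots,g_t)$, it satisfies

$$\mathbb E[g_{t+1}\mid a,H_t]=a.$$

A *hint at time $t$* is a finitely supported random vector $U\in\mathcal G$ that is conditionally independent of $(g_{t+1},\dots,g_n)$ given $(a,H_t)$. Its *size* is $I(U;a\mid H_t)$. A hint at time $t$ is also a hint at every later time.

**Lemma 4.1** (Compression). Let $U$ be a hint at time $t$ of size at most $h$. Let $k,m\ge1$ be integers with $t+m\le n$. Then there are $s\in\{t,\dots,t+m-1\}$ and a hint $U'$ at time $s$ such that:

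1. $U'$ has size at most $kh/m$;
2. $U'$ is conditionally independent of $a$ given $(U,H_s)$;
3. $\operatorname{rms}\|U'-\mathbb E[a\mid U,H_s]\|_*\le2\mathcal R_k$.

*Proof.* By the chain rule and data processing,

$$\sum_{s=t}^{t+m-1}I(U;g_{s+1}\mid H_s)=I(U;g_{t+1},\dots,g_{t+m}\mid H_t)\le I(U;a\mid H_t)\le h.$$

Choose $s$ whose term is at most $h/m$. Using fresh randomness, draw $g^1,\dots,g^k$ independently from the conditional law of $g_{s+1}$ given $(U,H_s)$. Let $U'$ be their average.

Since $U'$ is a randomized function of $(U,H_s)$, it is a hint at time $s$ and satisfies item 2. Data processing and the conditional independence of the copies give

$$I(U';a\mid H_s)\le I(g^1,\dots,g^k;U\mid H_s)\le\sum_{i=1}^kI(g^i;U\mid H_s)\le kh/m.$$

Because $U$ is a hint, $\mathbb E[g_{s+1}\mid U,a,H_s]=a$. So each copy has mean $\mathbb E[a\mid U,H_s]$ given $(U,H_s)$. Applying (2) conditionally proves item 3. $\square$

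*Proof of Theorem 1.* Let $p,q$ be positive integers with $q^p\ge2dn^3$, and put $k=\lfloor n/(pq)\rfloor$. If $k=0$, then $\sqrt{pq}\,\mathcal R_n>1$, and the zero estimator suffices for both choices of $p,q$ below. Otherwise (3) gives

$$\mathcal R_k\le\sqrt{8pq}\,\mathcal R_n.\tag{5}$$

By the volume bound, $\mathcal G$ has a $(1/n)$-net in $\|\cdot\|_*$ with at most $(1+2n)^d$ points. Let $U_0$ be a net point nearest to $a$. It is a hint at time $0$ of size at most $2dn$.

Apply Lemma 4.1 $p$ times with $m=qk$, which is possible because $pm\le n$. This produces hints $U_j$ at times $s_j$, and $U_p$ has size at most $2dn/q^p\le n^{-2}$. Write

$$\bar a_j=\mathbb E[a\mid U_j,H_{s_{j+1}}],\qquad\text{so that}\qquad\operatorname{rms}\|U_{j+1}-\bar a_j\|_*\le2\mathcal R_k.$$

The learner draws $\hat U$ from the conditional law of $U_p$ given $H_{s_p}$. This uses only the observations and the prior. By Pinsker's inequality, the laws of $(a,U_p)$ and $(a,\hat U)$ are within $1/n$ in total variation.

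*Part (a).* Let $D_j=\operatorname{rms}\|a-U_j\|_*$. Conditional Jensen gives $\operatorname{rms}\|\bar a_j-U_j\|_*\le D_j$. Hence

$$D_{j+1}\le2D_j+2\mathcal R_k.$$

Since $D_0\le1/n\le\mathcal R_k$, we get $D_p\le3\cdot2^p\mathcal R_k$. The squared error lies in $[0,4]$, so $\hat a=\hat U$ satisfies

$$\mathbb E\|\hat a-a\|_*^2\le9\cdot4^p\mathcal R_k^2+4/n.$$

Take $p=\lceil\sqrt{3\Lambda_n}\rceil$ and $q=2^p$, and apply (5).

*Part (b).* For each $u$, fix $\theta(u)\in\arg\max_{\theta\in\Theta}\langle u,\theta\rangle$. By item 2 of the lemma and the optimality of $\theta(U_{j+1})$,

$$\begin{aligned}\mathbb E\langle a,\theta(U_{j+1})\rangle&=\mathbb E\langle\bar a_j,\theta(U_{j+1})\rangle\\&\ge\mathbb E\langle\bar a_j,\theta(U_j)\rangle-2\,\mathbb E\|U_{j+1}-\bar a_j\|_*\\&\ge\mathbb E\langle a,\theta(U_j)\rangle-4\mathcal R_k.\end{aligned}$$

Also $\langle a,\theta(U_0)\rangle\ge\|a\|_*-2/n$, and replacing $U_p$ by $\hat U$ costs at most $2/n$. So $\hat\theta=\theta(\hat U)$ has expected loss at most $4p\mathcal R_k+4/n$. Take $p=\lceil3\Lambda_n\rceil$ and $q=2$, and apply (5). $\square$

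## 5 CONVERGENCE RESULTS IN EVERY GEOMETRY

**Theorem 2.** For every geometry,

$$\mathcal M_T\le\frac1\beta\min\Big\{e^{C\sqrt{\Lambda_T}}\,\mathcal R_T^2,\ \ C\Lambda_T^{3/2}\,\mathcal R_T\Big\}.$$

*Proof.* By Theorem 1(a) and (3), the hypothesis of Lemma 3.1 holds with $\Gamma=2e^{C\sqrt{\Lambda_T}}\sqrt T\,\mathcal R_T$. Run Algorithm 1 on the first $2^{\lfloor\log_2T\rfloor}$ samples. The factor $L^3\le\Lambda_T^3$ is absorbed into the exponential, which proves the first bound.

For the second bound, let $K=\lfloor(\Lambda_T^{3/2}\mathcal R_T)^{-1}\rfloor\le T/2$. If $K=0$, the claim follows from $\ell\le2/\beta$. Otherwise use $K$ rounds of $n+1$ samples each, where $n=\lfloor T/K\rfloor-1\ge T/(3K)$.

Start with $Y_0=0$. In round $j$, apply Theorem 1(b) to $n$ fresh vectors $-A_s^\top Y_{j-1}/\|Y_{j-1}\|$ to obtain $\theta_j$. With the remaining sample $s$, set $Y_j=Y_{j-1}+A_s\theta_j-b_s$.

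The error in Theorem 1(b) is at most $\eta=C\Lambda_T^{3/2}\mathcal R_n$, and $\eta\le C/\sqrt K$ by (3). Since $b=A\theta^*$ with $\theta^*\in\Theta$,

$$\mathbb E\|Y_j\|^2\le\mathbb E\|Y_{j-1}\|^2+2\eta\,\mathbb E\|Y_{j-1}\|+4.$$

By induction, $\operatorname{rms}\|Y_j\|\le j\eta+2\sqrt j$. The martingale $Y_K-\sum_j(A\theta_j-b)$ has norm with rms at most $2\sqrt K$. The average $\bar\theta$ of the $\theta_j$ therefore satisfies

$$\operatorname{rms}\|A\bar\theta-b\|\le\eta+4/\sqrt K\le C/\sqrt K.\qquad\square$$

The first bound is tight up to its subpolynomial factor. We show this by adapting the standard random-sign argument (see, e.g., Sridharan, 2012).

**Theorem 3.** For every geometry, $\mathcal M_T\ge\mathcal M_T^{\rm iid}\ge c\,\mathcal R_T^2/\beta$.

*Proof.* Let $N=6400T$, and let $e_1$ be the first coordinate vector.

Suppose first that $\sqrt N\mathcal R_N<40$. Then $\mathcal R_T^2\le C/T$ by (3). Take $A_t=e_1g^\top$ with $g\in\mathcal G$ and $\|g\|_*=1$, and let $b_t\in\{\pm e_1\}$ have unknown mean. Then $\langle g,\hat\theta\rangle$ must estimate the bias of a coin, which has minimax squared error at least $c/T$.

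Otherwise let $g_1,\dots,g_N$ attain $\mathcal R_N$. Draw signs $\epsilon_i$ and set $a=\frac1N\sum_i\epsilon_ig_i$. With independent uniform indices $i_t$, take

$$A_t=e_1(\epsilon_{i_t}g_{i_t})^\top,\qquad b_t=\tfrac12\mathcal R_Ne_1.$$

This instance satisfies Assumption 2.1 on the event $\mathcal E=\{\|a\|_*\ge\mathcal R_N/2\}$. The Khintchine–Kahane and Cauchy–Schwarz inequalities give

$$\mathcal R_N/\sqrt2\le\mathbb E\|a\|_*\le\mathcal R_N/2+\mathcal R_N\sqrt{\mathbb P(\mathcal E)},$$

so $\mathbb P(\mathcal E)\ge1/25$.

Without conditioning on $\mathcal E$, split $a$ into its sampled and unsampled indices. Given the indices, the unsampled signs are independent of $\hat\theta$. Therefore

$$\operatorname{rms}\langle a,\hat\theta\rangle\le\frac TN\mathcal R_T+\frac1{\sqrt N}\le\frac{\mathcal R_N}{20}.$$

It follows that $\operatorname{rms}\big(\mathbf 1_{\mathcal E}(\mathcal R_N/2-\langle a,\hat\theta\rangle)\big)\ge\mathcal R_N/20$. Some admissible instance thus has risk at least $\mathcal R_N^2/(800\beta)$. Finally, $\mathcal R_N\ge\mathcal R_T/160$ by (3). $\square$

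## 6 SEPARATIONS FROM THE ONLINE AND I.I.D. SETTINGS

Both constructions use the lemma of Johnson and Lindenstrauss (1984). For any $N$ vectors and $\eta\in(0,1)$, some linear map into dimension $O(\eta^{-2}\log N)$ changes each of their inner products $\langle u,v\rangle$ by at most $\eta\|u\|\|v\|$. We also use that, by convexity, $\mathcal R_T$ is attained on any compact set whose convex hull is $\mathcal G$.

**Regret is not needed.** The first construction places the classical threshold class in polynomial dimension.

**Theorem 4.** For every $T$, there is a geometry with $d\le CT^4$ such that

$$\mathrm{Reg}_T\ge T/2\qquad\text{and}\qquad\mathcal M_T\le\frac{e^{C\sqrt{\log T}}}{\beta T}.$$

In this geometry, the sample mean of some unbiased sequence of length $T$ has error at least $1/2$ with probability one.

*Proof.* Consider sign strings $v$ of length less than $T$ and sign strings $x$ of length $T$. Place a string $u$ at position $\sum_iu_i2^{-i}$. Let $G_{v,x}=1$ if $x$ lies to the right of $v$, and $G_{v,x}=-1$ otherwise.

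If $v$ is a prefix of $x$, then $G_{v,x}=x_{|v|+1}$. Otherwise $G_{v,x}=-v_i$, where $i$ is the first disagreement. With orthonormal vectors $e_u$ indexed by strings, this means $G_{v,x}=\langle g_v,\theta_x\rangle$ for

$$\theta_x=\sum_{i=1}^Te_{x_{1:i}},\qquad g_v=e_{(v,1)}-e_{(v,-1)}-\sum_{i\le|v|}v_i\,e_{(v_{1:i-1},-v_i)}.$$

There are fewer than $2^{T+1}$ of these vectors, each of norm at most $\sqrt{T+1}$. Map them into dimension $O(T^4)$ with inner-product error at most $\delta=1/(3\sqrt T)$. Let $\Theta$ and $\mathcal G$ be the symmetric convex hulls of the images of the $\theta_x$ and the $g_v$. Normalizing divides the $g_v$ by a number in $[1-\delta,1+\delta]$.

For $v_1,\dots,v_T$ sorted by position, $\sum_i\epsilon_iG_{v_i,x}=2S_j-S_T$ for some $j$, where $S_j=\sum_{i\le j}\epsilon_i$. Doob's inequality gives

$$\mathcal R_T\le\frac{5/\sqrt T+\delta}{1-\delta}\le\frac8{\sqrt T}.$$

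Theorem 2 now gives the bound on $\mathcal M_T$.

Next draw $x$ uniformly and consider the sequence $x_t\,g_{x_{1:t-1}}$ for $t\le T$. It is unbiased with mean zero. Each term has inner product at least $(1-\delta)/(1+\delta)\ge1/2$ with $\theta_x$, which proves the claim about the sample mean. On these loss vectors, every online algorithm has expected loss zero, while $-\theta_x$ has loss at most $-T/2$. $\square$

**Independence helps.** In the second construction, two independent draws from the first noise distribution would usually identify the mean. The adversary changes the distribution after every draw.

**Theorem 5.** For every $T$, there is a geometry with $\log d\le CT\log T$ and $\mathcal R_T\le C/\sqrt T$ such that

$$\mathcal M_T^{\rm iid}\le\frac{C\log^3T}{\beta T}\qquad\text{and}\qquad\mathcal M_T\ge\frac c\beta.$$

*Proof.* *The geometry.* Let $Q=30T^2$ and $m=Q^{T+1}$. Identify the coordinates of $\{0,1\}^m$ with the leaves of a $Q$-ary tree of depth $T+1$. Identify each node with the set of leaves below it. For $B$ a node or the empty set, define the subcube

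$$S(x,B)=\{x'\in\{0,1\}^m:\ x'_i=x_i\text{ for all }i\notin B\}.$$

Any two of these subcubes are nested or share at most one point, since their sets $B$ are nested or disjoint. Hence the functions $S\mapsto\mathbf 1\{x\in S\}$, indexed by $x$, have VC dimension at most two. Indeed, if three subcubes were shattered, two of them would share two points without being nested.

Assign orthonormal vectors $g_S$ to the subcubes, and put $\theta_x=\sum_{S\ni x}g_S$. There are $2^{O(m)}$ vectors, and $\|\theta_x\|^2\le2m$. After mapping them into dimension $O(m^2Q^2)$, we have

$$\big|\langle g_S,\theta_x\rangle-\mathbf 1\{x\in S\}\big|\le1/Q\qquad\text{for all }S,x.\tag{6}$$

Project onto the span of the $\theta_x$, so that $\|\cdot\|_*$ is a norm. Set

$$\Theta=\operatorname{conv}\{\pm\theta_x\},\qquad\mathcal G=\operatorname{conv}\big(\{\pm g_S\}\cup\{g:\|g\|_*\le T^{-1/2}\}\big).$$

Normalization multiplies $\mathcal G$ and the samples below by a factor in $[1/2,2]$. We suppress this factor.

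A class of VC dimension $v$ satisfies $\mathbb E\sup_f|\sum_{i\le T}\epsilon_if(z_i)|\le C\sqrt{vT}$ (Dudley, 1978). Together with (6) and the Khintchine–Kahane inequality, this bounds the contribution of the $g_S$ to $\mathcal R_T$ by $C/\sqrt T$. The small ball contributes at most $1/\sqrt T$. Thus $\mathcal R_T\le C/\sqrt T$, and (4) bounds $\mathcal M_T^{\rm iid}$.

*The noise.* Fix $x$. Let $\pi=1/(10T)$, let $a=(1-\pi)g_{\{x\}}$, and let $B_0$ be the root. At step $t$, choose a uniform child $B_t$ of $B_{t-1}$, and let $\psi_t$ be the mean of $g_{S(x,B_t)}$ over this choice. Then:

- With probability $1-\pi$, emit $g_t=g_{S(x,B_t)}$.
- With probability $\pi$, emit the correction $g_t=\frac{1-\pi}\pi(g_{\{x\}}-\psi_t)$, and emit $a$ at all later steps.

Every step has conditional mean $a$. To check that the correction lies in $\mathcal G$, note that $x$ belongs to all $Q$ candidate subcubes, while any other point belongs to at most one. By (6), $\|g_{\{x\}}-\psi_t\|_*\le3/Q$. So the correction has norm at most $30T/Q\le T^{-1/2}$.

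Take $A_t=e_1g_t^\top$ and $b_t=\frac12e_1$. Since $\langle a,\theta_x\rangle\ge(1-\pi)(1-1/Q)\ge1/2$, a multiple of $\theta_x$ in $\Theta$ solves $A\theta=b$. Both assumptions therefore hold.

*The error.* Draw $x$ uniformly. With probability at least $9/10$, independently of $x$, no correction occurs. Condition on this event, on $B_1,\dots,B_T$, on the bits of $x$ outside $B_T$, and on the estimator's randomness. This fixes $\hat\theta$, while $x$ remains uniform on $2^Q$ points.

Write $\hat\theta=\sum_{x'}\alpha_{x'}\theta_{x'}$ with $\sum_{x'}|\alpha_{x'}|\le1$. By (6), $\langle a,\hat\theta\rangle\le|\alpha_x|+1/Q$. The conditional mean of the right side is at most $2^{-Q}+1/Q\le1/4$. Jensen's inequality now gives

$$\mathbb E\ell(\hat\theta)=\frac1{2\beta}\,\mathbb E\big(\tfrac12-\langle a,\hat\theta\rangle\big)^2\ge\frac9{320\,\beta}.\qquad\square$$

**Remark.** Raj et al. (2022) also require $A$ to be invertible. This does not affect the lower bounds when $\mathcal G$ contains a Euclidean ball of some radius $r>0$, as it does in Theorem 5. Replace each sample $(A_t,b_t)$, independently with probability $\delta$, by $(rI,r\theta^*)$. For generic $\delta$ the mean matrix is invertible, and the risk changes negligibly as $\delta\to0$.

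## 7 IMPLICATIONS FOR GRADIENT TD LEARNING

In off-policy evaluation, $A_t=\rho_t\phi_t(\phi_t-\gamma\phi_t')^\top$ and $b_t=\rho_tr_t\phi_t$. Here $\phi_t,\phi_t'$ are the features of successive states, $r_t$ is the reward, and $\rho_t\le\rho_{\max}$ is the importance ratio.

Suppose states are drawn afresh from a fixed distribution, while the behavior policy is updated using past data. Importance weighting keeps the conditional means fixed. Assumption 2.2 therefore holds, although the samples are dependent.

Assume $\|\phi(s)\|\le1$, let $V=\max_{s,\theta\in\Theta}|\phi(s)^\top\theta|$, and suppose that $|r_t|\le V$ and that $\Theta$ contains the TD fixed point. Dividing $A_t$ and $b_t$ by $2\rho_{\max}V$ gives Assumption 2.1 with $\mathcal G=\operatorname{conv}\{\pm\phi(s)/V\}$. Theorem 2 then bounds the mean squared projected Bellman error by

$$e^{O(\sqrt{\log(dT)})}\,\frac{\rho_{\max}^2V^2}{\beta}\,\mathcal R_T^2.$$

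Here $\mathcal R_T$ is the ordinary Rademacher complexity of the normalized value functions. The bound involves neither their online complexity nor the conditioning of $A$. Theorem 5 concerns the generic problem (1); we do not claim that its instance arises from bounded importance weights.

## 8 CONCLUSIONS

Conditionally unbiased sampling lies strictly between independent sampling and online learning, and is much closer to the former. Classical Rademacher complexity determines its minimax rate in every geometry up to a subpolynomial factor, whereas regret can overestimate that rate polynomially.

We have not determined the exact worst-case factor. It is at least of order $\log d/\log\log d$ and at most $\exp(O(\sqrt{\log(dT)}))$. The superlogarithmic loss comes from the doubling of the error in the proof of Theorem 1(a). Removing that doubling, and finding efficient estimators, remain open.
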